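\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amsmath,amssymb}
\advance\topmargin by -2.2cm
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\al}{\alpha}
\newcommand{\si}{\sigma}
\newcommand{\vth}{\vartheta}
\newcommand{\vep}{\varepsilon}
\newcommand{\calf}{{\cal F}}
\newcommand{\caln}{{\cal N}}
\newcommand{\bS}{{\bf S}}
\newcommand{\bJ}{{\bf J}}
\newcommand{\bZ}{{\bf Z}}
\newcommand{\halmos}{\quad\hfill\mbox{$\Box$}}
\begin{document}

{\huge\bf A short proof of LAMN \\[1mm] for a class of null recurrent diffusions}\\

{\bf Claude. Autonomous unpublished manuscript}

\vskip0.8cm
{\small
{\bf Abstract: } H\"opfner and Zeller established local asymptotic mixed normality (LAMN) for a class of null recurrent diffusions. Their result rests on a functional limit theorem for a martingale and its angle bracket, the limit being Brownian motion run on an independent Mittag-Leffler clock. We derive this theorem from one exponential process, stopped at an inverse local time. A single computation gives the Gaussian limit, the stable limit with its constant, and their independence. No other limit theorem for diffusions or martingales is used. A direct proof of the local asymptotic minimax bound is included.

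{\bf Key Words: } null recurrent diffusion, local time, Mittag-Leffler process, LAMN

{\bf AMS Mathematics Subject Classification: } 60 F 17, 60 J 55, 60 J 60, 62 F 12, 62 M 05
}

\vskip0.8cm

Extending a one-parameter example of H\"opfner and Kutoyants \cite{HK}, H\"opfner and Zeller \cite{HZ} studied the estimation of $\vth=(\vth_1,\vth_{2,1},\ldots,\vth_{2,m})$ from continuous observation on $[0,n]$ of
\begin{equation}\label{sde}
d\xi_t \;=\; \vth^\top f(\xi_t)\,dt+\si\,dW_t\;,\quad \xi_0=x_0\;,\quad
f=(f_1,f_{2,1},\ldots,f_{2,m})^\top,\quad f_1(x)=\frac{x}{1+x^2}\;.
\end{equation}
Here $|\vth_1|<\si^2/2$, and the $f_{2,\nu}$ have convergent primitives. Their main theorem says that a martingale additive functional and its angle bracket, suitably rescaled, converge jointly to $(\Sigma^{1/2}B\circ V,\,\Sigma V)$. The process $V$ is the inverse of a stable subordinator of index $\al=\frac12-\vth_1/\si^2$, and $B$ is an independent Brownian motion. LAMN and a minimax bound follow.

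The proof in \cite{HZ} cuts the path into life cycles. It imports the tail of the cycle length from Khasminskii \cite{Kh}, and the passage from this tail to the functional limit from the memoir of H\"opfner and L\"ocherbach \cite{HL}, a general theory in the line of Darling and Kac \cite{DK}.

A shorter route can be assembled from classical results. Following Stone \cite{St}, one writes the diffusion as a time-changed Brownian motion and passes to the limit in the time change. Independence then comes from an asymptotic form of Knight's theorem (\cite{PSV}, \cite{RY} Ch.~XIII; a recent version is in \cite{RV}). The stable law and its constant come from formulae of It\^o and McKean \cite{IM} or Biane and Yor \cite{BY}. For uses of Brownian time changes in related limit problems see \cite{KK}, \cite{FT} and \cite{Be}.

The present note replaces these three arguments by one. Let $X$ be the rescaled diffusion in natural scale, $L$ its local time at $0$, and $M$ the rescaled martingale. For an explicit function $U$, the process
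\begin{equation}\label{idea}
U(X_t)\;\exp\Big( i\,u^\top M_t+\tfrac12\,u^\top\langle M\rangle_t\,u+\zeta^\al L_t-\zeta t\Big)
\end{equation}
is a local martingale up to a drift. The drift is controlled by the $L^1$ norm of a deterministic function, and this norm tends to $0$. Stopping \eqref{idea} when $L$ reaches a given level yields the joint Fourier--Laplace transform of the martingale and the elapsed time, and its limit is a product.

The main results are theorem 1 (the functional limit theorem of \cite{HZ}) in section \ref{sec:thm1} and theorem 2 (their minimax bound) in section \ref{sec:thm2}. Both are proved in full.

The ingredients are classical. For $u=0$, and with $U$ an exact solution of the Sturm--Liouville equation of the diffusion, \eqref{idea} is the martingale behind the It\^o--McKean formula for inverse local times; see Jeanblanc, Pitman and Yor \cite{JPY} and Pitman and Yor \cite{PY}. Approximate martingales are the method of \cite{PSV}, and the smallness of a cross bracket is also the source of independence in the asymptotic Knight theorem. Our contribution is to combine these ideas in \eqref{idea}, applying the function $U$ of the limit problem directly to the original diffusion. The Bayesian argument for theorem 2 is that of H\'ajek \cite{Ha} and LeCam; for the mixed normal case see \cite{Je} and \cite{LY}.

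%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The setting}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Section \ref{sec:ass} fixes the notation and states three elementary lemmas, which are proved in section \ref{sec:proofs}.

\subsection{Assumptions, natural scale, local time, a test function}\label{sec:ass}

The parameter set is $\Theta=(-\frac12\si^2,\frac12\si^2)\times\R^m$. The hypotheses are those of \cite{HZ}.

{\bf Assumption 1: } Each $f_{2,\nu}$ is Lipschitz, and\\
i) $F_{2,\nu}(x):=\int_0^x f_{2,\nu}(y)\,dy$ has finite limits $F_{2,\nu}(\pm\infty)$;\\
ii) $\int_{\{|x|>1\}}f_{2,\nu}^2(x)\,|x|^{1-\vep}dx<\infty$ for every $\vep>0$;\\
iii) the components of $f$ are linearly independent on every nonempty open set.

Parts ii) and iii) are needed only in section \ref{sec:lamn}. Fix $\vth\in\Theta$. Let $Q^\vth$ be the law of $\xi$, $\eta$ the canonical process, $(\calf_t)$ its right-continuous filtration, and $m^{(\vth)}$ the martingale part of $\eta$, so that $\langle m^{(\vth)}\rangle_t=\si^2t$. Unless indicated otherwise we work under $Q^\vth$. Put
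$$
\al:=\frac12-\frac{\vth_1}{\si^2}\in(0,1)\;,\qquad
\Psi^\pm:=\exp\Big(\frac{2}{\si^2}\sum_{\nu=1}^m\vth_{2,\nu}F_{2,\nu}(\pm\infty)\Big)\;,
$$
\begin{equation}\label{an}
a_n\;:=\;n^\al\;\frac{(2\si^2)^{1+\al}\,\Gamma(\al)}{2\,\Gamma(1-\al)\,(\Psi^++\Psi^-)}\;.
\end{equation}
This is the sequence called $\al_n(\vth)$ in \cite{HZ}. Their measure $\mu^\vth$ is $\mu(dx)=p(x)\,dx$, where
\begin{equation}\label{p}
p(x)\;:=\;\frac1{\si^2}\exp\Big(\frac2{\si^2}\int_0^x\vth^\top f(z)\,dz\Big)\;\sim\;\frac{\Psi^\pm}{\si^2}\,|x|^{1-2\al}\quad\mbox{as }x\to\pm\infty\;.
\end{equation}
We shall not need to know that $\mu$ is invariant.

Fix a measurable $\phi:\R\to\R^k$ with components in $L^2(\mu)$, and let $\Sigma:=\int\phi\phi^\top d\mu$. The scale function $H(x):=\int_{x_0}^x dz/p(z)$ is an increasing bijection of $\R$, by \eqref{p}. Define
$$
X^n_t:=\frac{H(\eta_{nt})}{a_n}\;,\qquad M^n_t:=\frac1{\sqrt{a_n}}\int_0^{nt}\phi(\eta_s)\,dm^{(\vth)}_s\;,
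$$
$$
\rho:=\frac{p^2}{\si^2}\circ H^{-1},\qquad \psi:=(\phi\,p)\circ H^{-1},\qquad
\rho_n(y):=\frac{a_n^2}{n}\,\rho(a_ny)\;,\qquad \psi_n(y):=\sqrt{a_n}\,\psi(a_ny)\;.
$$
We drop the superscript $n$ from processes when only one $n$ is in play.

{\bf Lemma 1: } a) $X$ is a continuous local martingale with $X_0=0$, and
$$
dt=\rho_n(X_t)\,d\langle X\rangle_t\;,\qquad dM_t=\psi_n(X_t)\,dX_t\;,\qquad \int\psi\psi^\top dy=\Sigma\;.
$$
b) Let $\beta:=\frac1\al-2>-1$. Then $\rho_n(y)\le C(1+|y|^\beta)$ with $C$ independent of $n$, and
$$
\rho_n(y)\;\longrightarrow\;\rho_\infty(y):=\frac{c_\pm^{1/\al}}{2\al^2}\,|y|^\beta\quad\mbox{for }\pm y>0\;,\qquad
c_\pm:=\frac{2\,\Gamma(1+\al)}{\Gamma(1-\al)}\;\frac{\Psi^\pm}{\Psi^++\Psi^-}\;.
$$

Let $L^y$ be the local time of $X$ at $y$. We use its standard properties (\cite{RY} Ch.~VI, \S1). The measure $dL^y$ is carried by $\{X=y\}$. For measurable $h\ge0$, and for $g$ a difference of convex functions, the occupation formula and the It\^o--Tanaka formula read
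$$
\int_0^t h(X)\,d\langle X\rangle=\int h(y)L^y_t\,dy\;,\qquad
g(X_t)=g(0)+\int_0^t g'(X)\,dX+\frac12\int L^y_t\;g''(dy)\;.
$$
Write $L:=L^0$ and $\tau_r:=\inf\{t:L_t\ge r\}$ for $r\ge0$.

{\bf Lemma 2: } Almost surely $\tau_r<\infty$, so that $X_{\tau_r}=0$ and $L_{\tau_r}=r$. Moreover:

a) $\;E\int_0^{\tau_r}h(X)\,d\langle X\rangle\le r\int h(y)\,dy\;$ for measurable $h\ge0$;

b) $\;\sup_{t\le\tau_r}|\langle M\rangle_t-\Sigma L_t|\to0\;$ in probability as $n\to\infty$.

In particular $M$ is well defined, and $E|M_{\tau_r}|^2\le r\,{\rm tr}\,\Sigma$.

{\bf Lemma 3: } For every $\zeta>0$ there is a continuous function $U$ with $0<U\le U(0)=1$, smooth away from $0$, such that $U'\in L^2(\R)$, $\int(1+|y|^\beta)\,U(y)\,dy<\infty$, and in the sense of distributions
\begin{equation}\label{ode}
\tfrac12\,U''\;=\;\zeta\,\rho_\infty U\;-\;\zeta^\al\,\delta_0\;.
\end{equation}

\subsection{The proofs}\label{sec:proofs}

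{\bf Proof of lemma 1: } a) By \eqref{p} we have $\frac{\si^2}2H''+\vth^\top f\,H'=0$. It\^o's formula gives $dH(\eta_t)=dm^{(\vth)}_t/p(\eta_t)$, and the first two identities follow. The third is the substitution $y=H(x)$.

b) Put $w_\pm:=2\al\Psi^\pm/\si^2$. By \eqref{p}, $p(x)\sim\frac{w_\pm}{2\al}|x|^{1-2\al}$ and $w_\pm|H(x)|\sim|x|^{2\al}$ as $x\to\pm\infty$. Hence
$$
\rho(y)\;\sim\;\frac{w_\pm^{1/\al}}{4\al^2\si^2}\,|y|^\beta\quad\mbox{as }y\to\pm\infty\;.
$$
Since $a_n^{2+\beta}/n=a_1^{1/\al}$, the limit has the stated form with $c_\pm=a_1w_\pm(2\si^2)^{-\al}$, and \eqref{an} gives the value of $c_\pm$. For the bound, recall that $\rho$ is continuous. If $\beta\le0$, then $\rho(y)\le C|y|^\beta$. If $\beta>0$, then $\rho(y)\le C(1+|y|^\beta)$, and $a_n^2/n$ is bounded because $\al<\frac12$. \halmos

{\bf Proof of lemma 2: } On $\{\langle X\rangle_\infty<\infty\}$ the process $X$ converges, so $t=\int_0^t\rho_n(X)\,d\langle X\rangle$ would be bounded in $t$. Thus $\langle X\rangle_\infty=\infty$. The local martingale $|X|-L$ has bracket $\langle X\rangle$ and is therefore unbounded below. This forces $L_\infty=\infty$.

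a) Fix $y$ and let $g(x):=|x|+|y|-|x-y|$. Then $0\le g\le2|y|$, $g(0)=0$, and $|g'|$ equals $2$ between $0$ and $y$ and vanishes elsewhere. With $N:=\int g'(X)\,dX$, the It\^o--Tanaka formula gives
\begin{equation}\label{tanaka}
L^y_t-L_t\;=\;N_t-g(X_t)\;.
\end{equation}
So $L^y_t\le r+N_t$ for $t\le\tau_r$. Localizing $N$, we get $E\,L^y_{\tau_r}\le r$. Now apply the occupation formula.

b) By a), $E\langle N\rangle_{\tau_r}\le4r|y|$. Doob's inequality in \eqref{tanaka}, together with $E\,L^y_{\tau_r}\le r$, gives
$$
E\sup_{t\le\tau_r}|L^y_t-L_t|\;\le\;\omega(y):=\min\big(\,2r\,,\;2|y|+4\sqrt{r|y|}\,\big)\;.
$$
By the occupation formula, $\langle M\rangle_t-\Sigma L_t=\int\psi\psi^\top(z)\,(L_t^{z/a_n}-L_t)\,dz$. The expectation of the supremum in b) is thus at most $\int|\psi(z)|^2\,\omega(z/a_n)\,dz$, which tends to $0$ by dominated convergence. \halmos

{\bf Proof of lemma 3: } For $y\ge0$ define
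$$
K(y)\;:=\;\frac1{\Gamma(\al)}\int_0^\infty e^{-t-y^{1/\al}/t}\;t^{\al-1}\,dt\;.
$$
(This is a Macdonald function in disguise, but no theory of Bessel functions is needed.) Differentiate twice, each time substituting $t\mapsto y^{1/\al}/t$ afterwards. For $y>0$ this gives
$$
K'(y)=-\frac1{\Gamma(1+\al)}\int_0^\infty e^{-t-y^{1/\al}/t}\;t^{-\al}\,dt\;,\qquad K''(y)=\frac{y^\beta}{\al^2}\,K(y)\;.
$$
So $K$ decreases from $K(0)=1$, and $K'(0+)=-\Gamma(1-\al)/\Gamma(1+\al)$. Since $t+z/t\ge t/2+\sqrt z$, both $K$ and $|K'|$ are bounded by a constant times $\exp(-y^{1/(2\al)})$.

Put $U(y):=K(\zeta^\al c_\pm|y|)$ for $\pm y\ge0$. The integrability claims follow from the last bound. Away from $0$ we have $U''=2\zeta\rho_\infty U$, and the jump of $U'$ at $0$ is $\zeta^\al(c_++c_-)K'(0+)=-2\zeta^\al$. \halmos

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Convergence}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

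We first find the limit of the martingale and of time on the clock $L$, and then return to the original clock.

\subsection{Joint convergence of martingale and angle bracket}\label{sec:thm1}

Let $S^\al$ be the stable subordinator with $E\,e^{-\zeta S^\al_r}=e^{-r\zeta^\al}$. Its paths are strictly increasing and unbounded, so the Mittag-Leffler process $V_t:=\inf\{r:S^\al_r>t\}$ is finite and continuous. Let $B$ be a $k$-dimensional standard Brownian motion independent of $S^\al$.

{\bf Theorem 1: } For every $\vth\in\Theta$ and every $\phi:\R\to\R^k$ with components in $L^2(\mu)$,
$$
\big(\,M^n\,,\,\langle M^n\rangle\,\big)\;\longrightarrow\;\big(\,\Sigma^{1/2}\,B\circ V\,,\,\Sigma\,V\,\big)\qquad\mbox{as }n\to\infty\;,
$$
in law under $Q^\vth$, for locally uniform convergence on $[0,\infty)$ and hence also in the Skorohod space.

{\bf Remark 1: } This contains theorem 1 of \cite{HZ}. There $\phi$ is locally bounded and satisfies the integrability condition of assumption 1~ii), so its components lie in $L^2(\mu)$ by \eqref{p}. The matrix $\Sigma$ may be singular.

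{\bf Remark 2: } Step 1) below, in the special case $u=0$ and $\rho_n=\rho_\infty$, is the computation that identifies the stable law in the time change approach. The general case costs only the estimates of the two terms in \eqref{en}. The first estimate takes the place of the convergence of the time changes (or of the tail asymptotics of life cycles). The second takes the place of Knight's theorem and its asymptotic form.

\subsection{Proof of theorem 1}

1) Fix $r>0$, $u\in\R^k$ and $\zeta>0$. We show that
\begin{equation}\label{key}
E\exp\big(\,i\,u^\top M_{\tau_r}-\zeta\tau_r\,\big)\;\longrightarrow\;\exp\big(-\tfrac r2\,u^\top\Sigma u\big)\;\exp\big(-r\zeta^\al\big)\;.
\end{equation}
Take $U$ from lemma 3 and put $G_t:=\exp\big(i\,u^\top M_t+\frac12u^\top\langle M\rangle_tu+\zeta^\al L_t-\zeta t\big)$. By \eqref{ode} and lemma 1~a),
\begin{align*}
dU(X)\;&=\;U'(X)\,dX\;+\;\zeta\,(\rho_\infty U)(X)\,d\langle X\rangle\;-\;\zeta^\al\,dL\;,\\
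dG\;&=\;G\,\big[\;i\,u^\top\psi_n(X)\,dX\;-\;\zeta\,\rho_n(X)\,d\langle X\rangle\;+\;\zeta^\al\,dL\;\big]\;.
\end{align*}
In the product rule the terms in $dL$ cancel, because $U(X)=1$ on the support of $dL$. What remains is
\begin{equation}\label{ito}
U(X_t)\,G_t\;=\;1\;+\;(\mbox{local martingale})_t\;+\;\int_0^tG\;e_n(X)\,d\langle X\rangle\;,
\end{equation}
\begin{equation}\label{en}
e_n\;:=\;\zeta\,(\rho_\infty-\rho_n)\,U\;+\;i\,U'\,u^\top\psi_n\;.
\end{equation}
Both terms of $e_n$ tend to $0$ in $L^1(\R)$. For the first this is dominated convergence, by lemmas 1~b) and 3. For the second, split at $|y|=\vep$ and use the Cauchy--Schwarz inequality:
$$
\int|U'|\,|\psi_n|\,dy\;\le\;\|U'1_{\{|y|\le\vep\}}\|_2\,\|\psi\|_2\;+\;\|U'\|_2\,\|\psi1_{\{|y|>\vep a_n\}}\|_2\;;
$$
then let $n\to\infty$ and $\vep\downarrow0$.

Now stop \eqref{ito} at
$$
\tau^*\;:=\;\tau_r\wedge\inf\{\,t:\;u^\top\langle M\rangle_tu\ge r\,u^\top\Sigma u+1\,\}\;.
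$$
On $[0,\tau^*]$, $|G|$ is bounded by a constant $C$ independent of $n$. By lemma 2~a), the stopped integral in \eqref{ito} is dominated by a variable of mean at most $Cr\|e_n\|_1$. The stopped local martingale is therefore uniformly integrable, and
$$
\big|\,E[\,U(X_{\tau^*})\,G_{\tau^*}]-1\,\big|\;\le\;C\,r\,\|e_n\|_1\;\longrightarrow\;0\;.
$$
By lemma 2~b), $\langle M\rangle_{\tau_r}\to r\Sigma$ in probability, so $\tau^*=\tau_r$ with probability tending to one. As $U(X_{\tau_r})=1$, it follows that
$$
U(X_{\tau^*})\,G_{\tau^*}\;-\;\exp\big(\,i\,u^\top M_{\tau_r}-\zeta\tau_r+\tfrac r2\,u^\top\Sigma u+r\zeta^\al\,\big)\;\longrightarrow\;0
$$
in probability. Both terms are bounded uniformly in $n$, which proves \eqref{key}.

2) The variables $\tau^n_r$ are tight, by \eqref{key} with $u=0$ and $\zeta\downarrow0$. The variables $M^n_{\tau^n_r}$ are bounded in $L^2$. So \eqref{key} shows that $(M^n_{\tau^n_r},\tau^n_r)$ converges in law to $(\Sigma^{1/2}B_r,S^\al_r)$. At each time $n\tau^n_r$ the diffusion is back at $x_0$. By the strong Markov property, $r\mapsto(M^n_{\tau^n_r},\tau^n_r)$ has stationary independent increments. Hence
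\begin{equation}\label{fdd}
\big(M^n_{\tau^n_r},\tau^n_r\big)_{r\ge0}\;\longrightarrow\;\big(\Sigma^{1/2}B_r,S^\al_r\big)_{r\ge0}\quad\mbox{in finite-dimensional distributions.}
\end{equation}

3) It remains to invert the clock. By the Dambis--Dubins--Schwarz theorem (\cite{RY} Ch.~V, \S1), each coordinate of $M^n$ can be written as $M^{n,j}=W^{n,j}\circ\langle M^{n,j}\rangle$ with a standard Brownian motion $W^{n,j}$, on an extended probability space if necessary. Put $B^n_r:=(W^{n,j}_{\Sigma_{jj}r})_{1\le j\le k}$. The law of each coordinate of $B^n$ does not depend on $n$, so $(B^n)$ is tight in $C(\R_+,\R^k)$. Lemma 2~b) and the uniform continuity of Brownian paths on compact intervals give, for every $r$,
\begin{equation}\label{approx}
\sup_{t\le\tau^n_r}\Big(\,|M^n_t-B^n(L^n_t)|+|\langle M^n\rangle_t-\Sigma L^n_t|\,\Big)\;\longrightarrow\;0\quad\mbox{in probability.}
\end{equation}
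In particular $M^n_{\tau^n_r}-B^n_r\to0$ in probability. With \eqref{fdd} and tightness we obtain
$$
\big(B^n,(\tau^n_r)_{r\in\Q_+}\big)\;\longrightarrow\;\big(\Sigma^{1/2}B,(S^\al_r)_{r\in\Q_+}\big)\quad\mbox{in law on }C(\R_+,\R^k)\times\R_+^{\Q_+}\;.
$$
Realize this convergence almost surely by Skorohod's representation theorem, and note that $L^n_t=\sup\{r\in\Q_+:\tau^n_r\le t\}$. For rational $r<V_t$ we have $S^\al_r<t$, so eventually $L^n_t\ge r$. For rational $r>V_t$ we have $S^\al_r>t$, so eventually $L^n_t\le r$. Thus $L^n\to V$ pointwise. The convergence is locally uniform, since the $L^n$ are monotone and $V$ is continuous. Consequently
$$
\big(B^n\circ L^n,\,\Sigma L^n\big)\;\longrightarrow\;\big(\Sigma^{1/2}B\circ V,\,\Sigma V\big)\quad\mbox{in law.}
$$
Finally, for fixed $t_0$ we have $\limsup_nQ^\vth(\tau^n_r\le t_0)\le P(S^\al_r\le t_0)$, which tends to $0$ as $r\to\infty$. So \eqref{approx} also holds with the supremum over $[0,t_0]$, and the theorem follows. \halmos

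%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{LAMN and optimal estimators}\label{sec:lamn}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In \cite{HZ} the minimax bound is quoted from general LAMN theory. Since the log-likelihoods are exactly quadratic, it can also be proved in a few lines.

\subsection{Local models at $\vth$ and the minimax bound}\label{sec:thm2}

A Lipschitz function with bounded primitive is bounded, so $f$ is bounded. Hence \eqref{sde} defines a law $Q^{\vth'}$ for every $\vth'\in\R^{1+m}$, and Girsanov's theorem applies (\cite{RY} Ch.~VIII). Put $\delta_n:=n^{-\al/2}$ and
$$
\bS_n:=\frac{\delta_n}{\si^2}\int_0^nf(\eta_s)\,dm^{(\vth)}_s\;,\qquad
\bJ_n:=\frac{\delta_n^2}{\si^2}\int_0^nff^\top(\eta_s)\,ds\;.
$$
For all $h\in\R^{1+m}$ the likelihood ratio is then
\begin{equation}\label{lr}
\frac{dQ^{\vth+\delta_nh}}{dQ^\vth}\Big|_{\calf_n}=\;\Lambda(h;\bS_n,\bJ_n)\;,\qquad
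\Lambda(h;s,j):=\exp\big(h^\top s-\tfrac12h^\top j\,h\big)\;.
\end{equation}
The components of $f$ lie in $L^2(\mu)$, by \eqref{p} and assumption 1~ii). Theorem 1, for $\phi=f/\si^2$ and at time $1$, gives
\begin{equation}\label{lamn}
(\bS_n,\bJ_n)\;\longrightarrow\;(\bS,\bJ):=\big(\,{\bf\Sigma}^{1/2}B(V_1)\,,\,{\bf\Sigma}\,V_1\,\big)\quad\mbox{in law},\qquad
{\bf\Sigma}:=\frac{a_1}{\si^4}\int ff^\top d\mu\;.
\end{equation}
By assumption 1~iii), ${\bf\Sigma}$ is positive definite. So is $\bJ_n$, almost surely, because the range of the path contains an open interval. Moreover $V_1>0$ almost surely, and given $\bJ$ the vector $\bS$ has law $\caln(0,\bJ)$. Thus \eqref{lr} and \eqref{lamn} are LAMN at $\vth$.

Put $\bZ_n:=\bJ_n^{-1}\bS_n$ and $\bZ:=\bJ^{-1}\bS$. Let $\ell:\R^{1+m}\to[0,\infty)$ be bounded, continuous and symmetric, with convex sublevel sets. For $\calf_n$-measurable estimators $T_n$, write
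$$
\widehat h_n:=\delta_n^{-1}(T_n-\vth)\;,\qquad R_n(h):=E_{Q^{\vth+\delta_nh}}\,\ell(\widehat h_n-h)\;.
$$

{\bf Theorem 2: } a) Every sequence of estimators satisfies
$$
\lim_{c\to\infty}\;\liminf_{n\to\infty}\;\sup_{|h|\le c}R_n(h)\;\ge\;E\,\ell(\bZ)\;.
$$
b) If $\widehat h_n-\bZ_n\to0$ in $Q^\vth$-probability, then $\sup_{|h|\le c}|R_n(h)-E\,\ell(\bZ)|\to0$ for every $c<\infty$.

This is theorem 2 of \cite{HZ}; the tightness of $\widehat h_n$ assumed there in a) is not needed. By \eqref{lr}, the maximizer of the likelihood over $\R^{1+m}$ has $\widehat h_n=\bZ_n$, so it attains the bound.

\subsection{Proof of theorem 2}

a) We use Anderson's inequality \cite{An}: $E\,\ell(Y+a)\ge E\,\ell(Y)$ for every centred Gaussian vector $Y$ and every constant vector $a$. Let $\pi:=\caln(0,\vep^{-1}I)$ with $\vep>0$, and put
$$
w(s,j):=\int\Lambda(h;s,j)\,\pi(dh)\;,\qquad \gamma(j):=\int\ell\;d\caln(0,j^{-1})\;.
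$$
The measure $\Lambda(h;s,j)\,\pi(dh)$ is $w(s,j)$ times a Gaussian law with covariance $(j+\vep I)^{-1}$. So \eqref{lr}, Fubini's theorem and Anderson's inequality give
$$
\sup_{|h|\le c}R_n(h)+\|\ell\|_\infty\,\pi(|h|>c)\;\ge\;\int R_n\,d\pi\;\ge\;E\big[\,w(\bS_n,\bJ_n)\,\gamma(\bJ_n+\vep I)\,\big]\;.
$$
The last integrand is a nonnegative continuous function of $(\bS_n,\bJ_n)$. By \eqref{lamn} and Fatou's lemma, the lower limit of the right hand side is at least $E[w(\bS,\bJ)\gamma(\bJ+\vep I)]$. This equals $E\,\gamma(\bJ+\vep I)$, since $E[\Lambda(h;\bS,\bJ)\mid\bJ]=1$ for every $h$. Let $c\to\infty$ and then $\vep\downarrow0$. The limit is $E\,\gamma(\bJ)=E\,\ell(\bZ)$.

b) By compactness it suffices to show $R_n(h_n)\to E\,\ell(\bZ)$ along every subsequence on which $h_n$ converges to some $h$. The triple $(\widehat h_n,\bS_n,\bJ_n)$ converges in law to $(\bZ,\bS,\bJ)$. The nonnegative variables $\Lambda(h_n;\bS_n,\bJ_n)$ have mean one, and so does their limit in law; they are therefore uniformly integrable. Hence
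$$
R_n(h_n)=E\big[\ell(\widehat h_n-h_n)\,\Lambda(h_n;\bS_n,\bJ_n)\big]\;\longrightarrow\;E\big[\ell(\bZ-h)\,\Lambda(h;\bS,\bJ)\big]\;.
$$
Given $\bJ$, the weight $\Lambda(h;\bS,\bJ)$ turns the law $\caln(0,\bJ^{-1})$ of $\bZ$ into $\caln(h,\bJ^{-1})$. So the limit is $E\,\ell(\bZ)$. \halmos

\end{document}
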